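# A Short Analysis of Importance Weighted Active Learning with an Error Minimization Oracle

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the consistency and label complexity guarantees for the IWAL-CAL algorithm of [Hsu10]. The algorithm and its constants are unchanged, and the resulting bounds are slightly stronger.

## 1 Introduction

An active learner sees a stream of unlabeled points and pays for each label it requests. An importance weighted learner requests each label with a probability of its choosing, and weights the example by the inverse of that probability. Its error estimates are unbiased, but their analysis is circular. The estimates are accurate only if the weights are moderate, and the weights are computed from the estimates.

Hsu's dissertation [Hsu10] develops a sequence of active learners ending in IWAL-CAL, an importance weighted learner that needs no version space. We take the guarantee for this algorithm (Theorems 5.4 and 5.5 there, with the low noise variant, Theorem 5.6) as the dissertation's main theorem, and reprove all three parts. We do not treat its earlier algorithms.

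### 1.1 Literature Review

Querying only where plausible hypotheses disagree goes back to Cohn, Atlas, and Ladner [CAL94]. The idea was made robust to noise in [BBL06, DHM07], and Hanneke [Han07] introduced the disagreement coefficient to measure its cost. The importance weighting framework is due to Beygelzimer, Dasgupta, and Langford [BDL09].

IWAL-CAL is joint work of Beygelzimer, Hsu, Langford, and Zhang. Its analysis in [Hsu10] uses ten lemmas and an auxiliary theorem, in five stages.

1. A deviation bound is proved in terms of the smallest query probability. This quantity is random, so the proof takes a union bound over its possible scales.
2. An induction shows that the $t$th query probability is at least $1/t^t$, which limits the number of scales.
3. A second induction proves consistency by returning to the round in which the smallest probability occurred.
4. A similar argument compares the current query probability with the past ones.
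5. The query probability is integrated over levels of excess error.

The published version [BHLZ10] takes the same route, and [ABDL13] adapts it to delayed updates. We know of no shorter proof. Huang et al. [HAH+15] obtain better rates under low noise, but for a different algorithm and with a longer analysis.

### 1.2 Summary of Contributions

We replace the first four stages with one observation. As long as the estimates have been accurate, every weight that affects the comparison of a hypothesis $h$ with the optimum is bounded by a *non-random* function of the true excess error of $h$. An ordinary Bernstein inequality then shows that the estimates remain accurate (Lemma 2). Consistency is immediate, and the label complexity bounds follow from one integral.

The pattern of this argument comes from work on contextual bandits [AHK+14]; Section 8 gives the details of what is borrowed.

### 1.3 Learning Framework

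Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be iid copies of a random pair $(X,Y)\in\mathcal X\times\{\pm1\}$. As in [Hsu10, Section 5.3], the hypothesis class $\mathcal H$ is finite, and each $x\in\mathcal X$ receives both labels from members of $\mathcal H$. Let $h^*\in\mathcal H$ minimize $\operatorname{err}(h):=\Pr(h(X)\ne Y)$, and write
$$\eta:=\operatorname{err}(h^*),\qquad \Delta(h):=\operatorname{err}(h)-\eta\in[0,1],\qquad \rho(h,h^*):=\Pr(h(X)\neq h^*(X)).$$
The *disagreement coefficient* is
$$\theta:=\sup_{r>0}\ \frac1r\,\Pr\big(\exists h\in\mathcal H:\ \rho(h,h^*)\le r,\ h(X)\ne h^*(X)\big).$$
We use it only to bound the function
$$\pi(\gamma):=\Pr\big(\exists h\in\mathcal H:\ \Delta(h)\le\gamma,\ h(X)\ne h^*(X)\big).$$
Since $\rho(h,h^*)\le \operatorname{err}(h)+\operatorname{err}(h^*)=2\eta+\Delta(h)$, we have
$$\pi(\gamma)\le\theta\,(2\eta+\gamma)\qquad\text{for all }\gamma>0. \tag{1}$$
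The assumption on $\mathcal H$ gives $\pi(1)=1$ and, taking $r=1$, also $\theta\ge1$. All logarithms are natural.

## 2 Algorithm

Fix $\delta\in(0,1)$, and let $C_0\ge2$ satisfy
$$C_0\log(n+1)\ \ge\ 16\log\frac{4n(n+1)|\mathcal H|}{\delta}\qquad\text{for all }n\ge1. \tag{2}$$
One can take $C_0=O(\log(|\mathcal H|/\delta))$. The requirement in [Hsu10] has $2(3+n\log_2n)$ in place of $4$, so every value of $C_0$ allowed there is allowed here.

Let $c_1:=5+2\sqrt2$ and $c_2:=5$. For $n\ge1$ and $s\in(0,1]$, define
$$\sigma_n:=\sqrt{\frac{C_0\log(n+1)}{n}},\qquad \varphi_n(s):=\Big(\frac{c_1}{\sqrt s}-c_1+1\Big)\sigma_n+\Big(\frac{c_2}{s}-c_2+1\Big)\sigma_n^2 .$$
Note that $\sigma_n$ decreases with $n$, and $\varphi_n(s)$ decreases with $s$. In round $t$, the learner chooses a query probability $P_t$, and $Q_t\in\{0,1\}$ records whether it queries $Y_t$. The importance weighted error after $n$ rounds is
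$$\operatorname{err}_n(h):=\frac1n\sum_{t=1}^n\frac{Q_t}{P_t}\,\mathbb 1(h(X_t)\ne Y_t).$$

> **Algorithm 1 (IWAL-CAL)**
>
> Notes: ties are broken by a fixed rule.
>
> Initialize: obtain $X_1$ and query $Y_1$, so $P_1=Q_1=1$.
>
> For $t=2,3,\ldots,n$:
>
> 1. Obtain $X_t$.
> 2. Let $h_t$ minimize $\operatorname{err}_{t-1}$ over $\mathcal H$, and let $h_t'$ minimize it over $\{h\in\mathcal H:h(X_t)\ne h_t(X_t)\}$.
> 3. Let $G_t:=\operatorname{err}_{t-1}(h'_t)-\operatorname{err}_{t-1}(h_t)$. If $G_t\le\varphi_{t-1}(1)$, set $P_t:=1$. Otherwise, let $P_t\in(0,1)$ solve $\varphi_{t-1}(P_t)=G_t$.
> 4. Using a fresh coin, query $Y_t$ with probability $P_t$.
>
> Return: a minimizer $h_{n+1}$ of $\operatorname{err}_n$ over $\mathcal H$.

We write $\widehat\Delta_n(h):=\operatorname{err}_n(h)-\operatorname{err}_n(h^*)$ for the estimate of $\Delta(h)$, and $N_n:=Q_1+\dots+Q_n$ for the number of queries. Let $\mathcal F_t$ be the $\sigma$-field generated by $(X_i,Y_i,Q_i)_{i\le t}$, and let $\mathbb E_t[\,\cdot\,]:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

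## 3 A Deviation Bound for Excess Errors

We begin with a standard form of Bernstein's inequality for martingales. It is the only concentration inequality we need.

**Lemma 1.** *Fix $n\ge1$, $\sigma>0$, and $1\le u\le1+1/\sigma$. Let $A_0\supseteq\dots\supseteq A_{n-1}$ be events with $A_t\in\mathcal F_t$. For $1\le t\le n$, let $W_t$ be $\mathcal F_t$-measurable, with $\mathbb E_{t-1}|W_t|\le1$, and with $|W_t|\le u^2$ on $A_{t-1}$. Then*
$$\Pr\Big(A_{n-1}\ \text{ and }\ \Big|\frac1n\sum_{t=1}^n\big(W_t-\mathbb E_{t-1}W_t\big)\Big|>\frac{u\sigma}2\Big)\ \le\ 2e^{-n\sigma^2/16}.$$

*Proof.* If $u\sigma>6$, then $\sigma>5$ and $u<1.2$. On $A_{n-1}$, each summand then has size at most $u^2+1<3<u\sigma/2$, so the probability is zero.

Otherwise, let $\lambda:=\pm\sigma/(4u)$. On $A_{t-1}$ we have $|\lambda W_t|\le3/2$ and $\mathbb E_{t-1}W_t^2\le u^2$. Since $e^x\le1+x+x^2$ for $|x|\le3/2$,
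$$\mathbb E_{t-1}e^{\lambda W_t}\ \le\ 1+\lambda\,\mathbb E_{t-1}W_t+\lambda^2u^2\ \le\ \exp\big(\lambda\,\mathbb E_{t-1}W_t+\sigma^2/16\big)\qquad\text{on }A_{t-1}.$$
Hence $M_0:=1$ and
$$M_t:=\mathbb 1(A_{t-1})\cdot\exp\Big(\lambda\sum_{i\le t}(W_i-\mathbb E_{i-1}W_i)-\frac{t\sigma^2}{16}\Big)$$
form a nonnegative supermartingale. On the event in question, $M_n>e^{n\sigma^2/16}$ for one of the two signs of $\lambda$. Apply Markov's inequality for each sign. □

The next lemma is the heart of the analysis. It allows the estimate of $\Delta(h)$ to be off by a small multiple of $\Delta(h)$ itself, and this slack pays for the larger weights that affect poor hypotheses.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $n\ge1$ and all $h\in\mathcal H$,*
$$\big|\widehat\Delta_n(h)-\Delta(h)\big|\ \le\ \frac{\sigma_n}2+\frac{\Delta(h)}{14}. \tag{3}$$

*Proof.* Let $A_n\in\mathcal F_n$ be the event that Eq. (3) holds for all hypotheses at times $1,\ldots,n$, and let $A_0$ be the sure event. Fix $n$ and $h$, and set
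$$u:=1+\frac{\Delta(h)}{7\sigma_n},\qquad W_t:=\frac{Q_t}{P_t}\Big(\mathbb 1(h(X_t)\ne Y_t)-\mathbb 1(h^*(X_t)\ne Y_t)\Big).$$
Given $\mathcal F_{t-1}$ and $(X_t,Y_t)$, the ratio $Q_t/P_t$ has mean one. So $\mathbb E_{t-1}W_t=\Delta(h)$ and $\mathbb E_{t-1}|W_t|\le1$.

We claim that $|W_t|\le u^2$ on $A_{t-1}$, for each $t\le n$. This is clear if $h(X_t)=h^*(X_t)$ or $P_t=1$. In the remaining case $t\geq2$, and one of $h,h^*$ disagrees with $h_t$ at $X_t$, so it is a candidate for $h'_t$. Eq. (3) at time $t-1$ gives $\widehat\Delta_{t-1}(h)\le\frac{15}{14}\Delta(h)+\sigma_{t-1}/2$ and $\widehat\Delta_{t-1}(h_t)\ge-\sigma_{t-1}/2$. Therefore
$$G_t\ \le\ \max\{\widehat\Delta_{t-1}(h),0\}-\widehat\Delta_{t-1}(h_t)\ \le\ \sigma_{t-1}+\tfrac{15}{14}\Delta(h).$$
On the other hand, since $P_t<1$ and $c_1\ge15/2$,
$$G_t\ =\ \varphi_{t-1}(P_t)\ \ge\ \sigma_{t-1}+\tfrac{15}2\,\sigma_{t-1}\big(1/\sqrt{P_t}-1\big).$$
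Together these give $1/\sqrt{P_t}\le1+\Delta(h)/(7\sigma_{t-1})\le u$, which proves the claim.

The average of $W_1,\ldots,W_n$ is $\widehat\Delta_n(h)$, and the right-hand side of Eq. (3) is exactly $u\sigma_n/2$. So Lemma 1 with $\sigma=\sigma_n$, a union bound over $h$, and Eq. (2) give
$$\Pr(A_{n-1}\setminus A_n)\ \le\ 2|\mathcal H|\,e^{-n\sigma_n^2/16}\ \le\ \frac{\delta}{2n(n+1)}.$$
These bounds sum to $\delta/2$. □

From now on, $A$ denotes the event of Lemma 2.

## 4 Correctness Analysis

**Theorem 1.** *On the event $A$, and so with probability at least $1-\delta/2$, for all $n\ge1$,*
$$0\ \le\ \operatorname{err}(h_{n+1})-\operatorname{err}(h^*)\ \le\ \operatorname{err}_n(h_{n+1})-\operatorname{err}_n(h^*)+\frac7{13}\,\sigma_n\ \le\ \frac7{13}\sqrt{\frac{C_0\log(n+1)}n}.$$

*Proof.* Let $d:=\Delta(h_{n+1})-\widehat\Delta_n(h_{n+1})$. Since $h_{n+1}$ minimizes $\operatorname{err}_n$, we have $\widehat\Delta_n(h_{n+1})\le0$, so $\Delta(h_{n+1})\le d$. Eq. (3) now gives $d\le\sigma_n/2+d/14$, that is, $d\le7\sigma_n/13$. □

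Theorem 5.4 of [Hsu10] is the same statement with the larger quantity $\sqrt2\,\sigma_n+2\sigma_n^2$ in place of $7\sigma_n/13$.

## 5 Label Complexity Analysis

We first show that the query probability is large only where some good hypothesis disagrees with $h^*$.

**Lemma 3.** *Fix $n\ge1$, and let $z:=\min\{1,10\sigma_n\}$ and $\gamma(s):=(9/\sqrt s-6.8)\,\sigma_n$. If Eq. (3) holds at time $n$ for all $h\in\mathcal H$, then*
$$\mathbb E_nQ_{n+1}\ \le\ z^2+\int_{z^2}^1\pi(\gamma(s))\,ds .$$

*Proof.* We may assume $z<1$. Let $h$ be whichever of $h_{n+1},h'_{n+1}$ disagrees with $h^*$ at $X_{n+1}$. Since $\operatorname{err}_n(h)\le\operatorname{err}_n(h'_{n+1})$ and $\operatorname{err}_n(h^*)\ge\operatorname{err}_n(h_{n+1})$, we have
$$\widehat\Delta_n(h)\ \le\ G_{n+1}\ \le\ \varphi_n(P_{n+1}).$$
Suppose $P_{n+1}>s\ge z^2$. Then $\sigma_n/\sqrt s\le1/10$, so the second term of $\varphi_n(s)$ is at most $5\sigma_n^2/s\le\sigma_n/(2\sqrt s)$. By Eq. (3) and $7.82<c_1<7.83$,
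$$\Delta(h)\ \le\ \frac{14}{13}\Big(\varphi_n(s)+\frac{\sigma_n}2\Big)\ \le\ \frac{14}{13}\Big(\frac{c_1+1/2}{\sqrt s}-c_1+\frac32\Big)\sigma_n\ \le\ \gamma(s).$$
As $X_{n+1}$ is independent of $\mathcal F_n$, it follows that $\Pr(P_{n+1}>s\mid\mathcal F_n)\le\pi(\gamma(s))$ for $z^2\le s\le1$. Now use $\mathbb E_nQ_{n+1}=\int_0^1\Pr(P_{n+1}>s\mid\mathcal F_n)\,ds$. □

Two routine estimates let us add up the rounds. First, comparison with an integral gives, for $0<\alpha\le1$,
$$\sum_{m=1}^{n-1}\sigma_m^\alpha\ \le\ (C_0\log n)^{\alpha/2}\int_0^nx^{-\alpha/2}\,dx\ \le\ 2\,(C_0\log n)^{\alpha/2}\,n^{1-\alpha/2}. \tag{4}$$
Second, for $n\ge2$, apply Lemma 1 with $W_t=Q_t$, $u=1$, $\sigma^2=(C_0\log n)/n$, and sure events. By Eq. (2), the inequality
$$N_n\ \le\ 1+\sum_{m=1}^{n-1}\mathbb E_mQ_{m+1}+\frac12\sqrt{C_0\,n\log n} \tag{5}$$
fails with probability at most $\delta/(2n(n-1))$. For $n=1$ it always holds. Let $E$ be the event that $A$ occurs and Eq. (5) holds for all $n$. Then $\Pr(E)\ge1-\delta$.

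**Theorem 2.** *On the event $E$, and so with probability at least $1-\delta$, for all $n\ge1$,*
$$N_n\ \le\ 1+2\,\theta\operatorname{err}(h^*)\,(n-1)+23\,\theta\sqrt{C_0\,n\log n}.$$

*Proof.* Apply Lemma 3 at time $m$. We have $z^2\le10\sigma_mz$ and
$$\int_{z^2}^1\gamma(s)\,ds\ =\ \big(18(1-z)-6.8(1-z^2)\big)\sigma_m\ \le\ 11.2\,(1-z)\,\sigma_m .$$
With Eq. (1) and $\theta\ge1$, this gives
$$\mathbb E_mQ_{m+1}\ \le\ 2\theta\eta+11.2\,\theta\sigma_m.$$
Substitute into Eq. (5) and use Eq. (4) with $\alpha=1$. The coefficient of $\sqrt{C_0\,n\log n}$ is at most $22.4\,\theta+1/2\le23\,\theta$. □

Theorem 5.5 of [Hsu10] bounds the expectation of $N_n$, conditioned on an event of probability at least $1-\delta$, by
$$1+2\,\theta\operatorname{err}(h^*)(n-1)+\theta\sqrt{6c_4C_0\,n\log n}+\theta\Big(1+\frac12\log\frac n{C_0}\Big)\frac32c_5\log^2n,$$
where the constants work out to $c_4=(8+\sqrt2)^2$ and $c_5=16-6\sqrt2$. Theorem 2 bounds $N_n$ everywhere on $E$, so it also bounds $\mathbb E[N_n\mid E]$. Since $23^2<6c_4$, it implies the original statement.[^1] It likewise implies the version in [BHLZ10], whose last term is $O(\theta C_0\log^3n)$.

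[^1]: The last term of the original bound is nonnegative unless $2\le n<C_0$, and in that range the original bound exceeds $n$ and holds trivially. Indeed, with $x:=\sqrt{C_0/n}>1$, its last two terms sum to at least $\theta x\,(23\,n\sqrt{\log n}-12\log^2n)\ge 11\,n\sqrt{\log n}>n$.

## 6 Labeling Rates Under Low Noise Conditions

Suppose now that, for some $\kappa>0$ and $0<\alpha\le1$,
$$\rho(h,h^*)\le\kappa\,\Delta(h)^\alpha\qquad\text{for all }h\in\mathcal H. \tag{6}$$
This is a form of Tsybakov's condition [Tsy04]. It lets us replace Eq. (1) by $\pi(\gamma)\le\theta\kappa\gamma^\alpha$. In particular, $\theta\kappa\ge\pi(1)=1$.

**Theorem 3.** *Assume Eq. (6). On the event $E$, for all $n\ge2$,*
$$N_n\ \le\ 42\,\theta\kappa\,(C_0\log n)^{\alpha/2}\,n^{1-\alpha/2}.$$

*Proof.* Apply Lemma 3 at time $m$. The function $\theta\kappa(10\sigma_m/\sqrt s)^\alpha$ is at least $1$ for $s\le z^2$, and at least $\pi(\gamma(s))$ for $z^2\le s\le1$. Hence
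$$\mathbb E_mQ_{m+1}\ \le\ \theta\kappa\,(10\sigma_m)^\alpha\int_0^1s^{-\alpha/2}\,ds\ \le\ 20\,\theta\kappa\,\sigma_m^\alpha .$$
Let $R:=(C_0\log n)^{\alpha/2}n^{1-\alpha/2}$. If $C_0\log n\ge n$, then $N_n\le n\le R$. Otherwise $R\ge\sqrt{C_0\,n\log n}\ge1$, and Eqs. (4) and (5) give $N_n\le R+40\,\theta\kappa R+R/2$. In both cases the claim follows from $\theta\kappa\ge1$. □

This implies Theorem 5.6 of [Hsu10], with the absolute constant $42$ in place of an unspecified constant depending on $\alpha$. Both statements need $n\ge2$, because the bound vanishes at $n=1$.

## 7 Discussion

The original proof bounds deviations in terms of the weights that actually occurred, and must then work out what those weights were. Lemma 2 instead fixes a bound $u^2$ on the weights in advance, separately for each hypothesis, and checks it only up to the first time an estimate fails. This is why no union bound over scales, worst-case floor on $P_t$, or return to an earlier round is needed.

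The argument also shows which part of the rejection threshold matters for consistency. Lemma 2 and Theorem 1 use only $c_1\ge15/2$ and $c_2\ge0$. The exact values enter only through the numerical constants of Lemma 3.

## 8 Bibliographic Notes

The algorithm and the original forms of Theorems 1–3 are from [Hsu10, BHLZ10]. So are two ideas in Lemma 3: examining whichever of $h_t,h_t'$ disagrees with $h^*$, and integrating over levels of excess error. Eq. (1) is the usual way of applying the disagreement coefficient [Han07, DHM07]. Lemma 1 is a weak form of Freedman's inequality [Fre75], proved in the standard way (see, e.g., [BLL+11]).

The closest precedent for Lemma 2 is the contextual bandit analysis of Agarwal et al. [AHK+14], which builds on [DHK+11]. There, the variance of each policy's estimate is bounded by its estimated regret, and an induction shows that estimated and true regrets are comparable. That scheme was brought to active learning in [HAH+15]. In those works, the variance bound is imposed by solving an optimization problem. The point of the present paper is that the IWAL-CAL threshold already enforces such a bound at every point, and that this fact suffices for its whole analysis.
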